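\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,geometry,hyperref}

\newcommand{\var}{\operatorname{var}}
\newcommand{\corr}{\operatorname{corr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\ran}{\operatorname{ran}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\R}{\mathbb R}
\newcommand{\bC}{\mathbf C}
\newcommand{\bone}{\mathbf 1}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cB}{\mathcal B}
\newcommand{\cL}{\mathcal L}
\newcommand{\spat}{\mathrm{spat}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\title{A complete, dimension-free decomposition of spatio-temporal random walks on time-evolving networks}
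\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Communities of a temporal network with $N$ nodes and $M$ snapshots can be detected from the spectrum of a reversible random walk in space and time. Bla\v skovi\'c, Conrad, Klus and Djurdjevac Conrad showed that its transition matrix splits into a temporal component, given by the $M\times M$ snapshot coupling matrix $H$, and a spatial component of dimension $MN-M$. In this work, we decompose the spatial component as well. For every temporal network, we construct an orthonormal basis of observables at each snapshot in which the space--time Laplacian is equivalent, as a quadratic form, to a direct sum of $N$ matrices $I-H+\diag(p_j)$. The potentials $0=p_0\le p_1\le\dots\le p_{N-1}$ are explicit functions of the eigenvalues of return walks, and the first summand is exactly the temporal component. The constant of equivalence depends only on the coupling. For consecutive, banded, exponential and Gaussian couplings it is absolute, and it cannot be replaced by one. No spectral gap, commutativity or slow variation of the snapshots is assumed. As a consequence, the distance of every spatial eigenvalue from one is determined up to a constant factor. Moreover, the basis observables solve the unrelaxed multi-view canonical correlation problem up to a constant factor in the correlation deficit, for any number of features.
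\end{abstract}

\section{Introduction}

A community of a static network is a set of nodes that a random walker is slow to leave. Such sets leave their trace in the dominant eigenvectors of the transition matrix, and this is the basis of spectral clustering \cite{Luxburg,LOT}. When the edges change over time, one can let the walker move between the snapshots of the network as well as between its nodes. The eigenvectors of the resulting process then mix two kinds of information: how the nodes are organized, and how the snapshots have been coupled.

Trower, Djurdjevac Conrad and Klus \cite{Trower} derived such a process from multi-view canonical correlation analysis (mCCA) of consecutive snapshots. Bla\v skovi\'c, Conrad, Klus and Djurdjevac Conrad \cite{BCKD} extended it to an arbitrary coupling matrix $H$ and proved a decomposition theorem for its transition matrix $\bC_H$ \cite[theorem~3.10]{BCKD}. With $N$ nodes and $M$ snapshots, there are $M$ \emph{temporal} eigenvectors, which are constant on each snapshot and come from $H$. The other $MN-M$ eigenvectors are called \emph{spatial}, and the theorem shows that they have mean zero on each snapshot. Experiments suggest much more structure. Many spatial eigenvectors look like copies of one base observable, multiplied by different functions of time. These copies are discarded in \cite[remark~3.11 and appendix~D]{BCKD} by a heuristic, and a principled choice of features is left open.

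Related results are known for supra-Laplacians, in which copies of the same node are joined across snapshots. Froyland, Kalia and Koltai \cite{FKK} prove the analogous splitting into two classes and space--time Cheeger inequalities. They also describe the leading spatial eigenpairs in the limit of infinitely strong coupling, see also \cite{Sole}. Kuncheva and Kounchev \cite{KK} analyze the spectrum in a constant block Jacobi model. To our knowledge, no decomposition of the spatial component into scalar problems has been obtained for general temporal networks. The difficulty is that the snapshots do not commute, so that their eigenvectors rotate over time. The same difficulty occurs for Schr\"odinger operators with matrix-valued potentials, where rotation of the eigenspaces can by itself change the nature of the spectrum \cite{DallAra}.

We show that a suitable time-dependent basis absorbs this rotation at a bounded cost. Our contributions are the following.
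\begin{itemize}
\item[(i)] For every temporal network we construct orthonormal \emph{base observables} $\varphi_t^0=\bone,\varphi_t^1,\dots,\varphi_t^{N-1}$ at each time $t$ such that, in these coordinates,
\[
\frac1\kappa\bigoplus_{j=0}^{N-1}\big(I-H+\diag(p_j)\big)\;\le\; I-\bC_H\;\le\;\kappa\bigoplus_{j=0}^{N-1}\big(I-H+\diag(p_j)\big)
\]
with explicit potentials $p_j$ (theorem~\ref{thm:main}). The summand $j=0$ splits off exactly, which is the theorem of \cite{BCKD}. The constant $\kappa$ depends neither on the network nor on $N$. For the coupling of \cite{Trower} and the Gaussian coupling of \cite{BCKD}, it is also independent of $M$ and of the decay parameter.
\item[(ii)] We deduce two-sided bounds for all spatial eigenvalues, a precise form of the modulation effect, and a reduced model with bounded relative error. We also show that the first $d$ base observables are optimal, up to the factor $\kappa^2$, for the mCCA problem with a separate normalization at each snapshot. In \cite{Trower,BCKD} this problem is replaced by an eigenvalue relaxation.
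\item[(iii)] We show by an example that an exact decomposition of this kind does not exist in general, and that the eigenvalues and eigenvectors of the individual snapshots cannot take the place of our potentials and base observables.
\end{itemize}

Section~\ref{sec:background} fixes the setting. The decomposition is proved in section~\ref{sec:decomposition} and applied in section~\ref{sec:consequences}, and section~\ref{sec:conclusion} discusses its limits. The lemmas are proved in appendices~\ref{app:lemmas} and~\ref{app:frame}.

\section{Theoretical background}
\label{sec:background}

We write $A\lesssim B$ if $A\le cB$ for an absolute constant $c$, and $A\asymp B$ if $A\lesssim B\lesssim A$. For $K\ge1$, the notation $A\asymp_K B$ means that $A\lesssim KB$ and $B\lesssim KA$. The Euclidean norm is $|\cdot|$, matrices carry the operator norm, and symmetric matrices are ordered as quadratic forms. Spectral projections of a symmetric matrix $L$ are denoted by $\Pi(L\le\alpha)$, $\Pi(L>\alpha)$, and so on.

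\subsection{Spatio-temporal random walk}

We use the setting of \cite{BCKD}. A temporal network has a node set $V=\{v_1,\dots,v_N\}$ and $M$ snapshots with transition matrices $S_1,\dots,S_M$, where $N,M\ge2$. We only need these matrices to be row-stochastic, so the snapshots may be directed. Let $X_1,\dots,X_M$ be a Markov chain that moves from time $t$ to time $t+1$ according to $S_t$. We assume that the law $\mu_t$ of $X_t$ is positive for all $t$. For $t<s$, the Koopman operator and its adjoint are
\[
K_{ts}=S_t\cdots S_{s-1},\qquad T_{ts}=\diag(\mu_s)^{-1}K_{ts}^\top\diag(\mu_t).
\]

Let $w_{ts}=w_{st}\ge0$ be coupling weights with $w_{tt}=0$. We assume that they define a connected graph on $\{1,\dots,M\}$, since otherwise each component can be treated separately. Put
\[
r_t=\sum_s w_{ts},\qquad r=\sum_t r_t,\qquad \pi_t=\frac{r_t}{r},\qquad H=[h_{ts}]=\Big[\frac{w_{ts}}{r_t}\Big].
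\]
A space--time observable is a sequence $f=(f_1,\dots,f_M)$ of functions $f_t\colon V\to\R$. The \emph{spatio-temporal random walk} has the transition matrix
\[
(\bC_Hf)_t=\sum_{s<t}h_{ts}T_{st}f_s+\sum_{s>t}h_{ts}K_{ts}f_s,
\]
which is self-adjoint for $\la f,g\ra_\nu=\sum_t\pi_t\la f_t,g_t\ra_{\mu_t}$. Since $\la f_t,K_{ts}f_s\ra_{\mu_t}=\mathbb E[f_t(X_t)f_s(X_s)]$, the Dirichlet forms of $\bC_H$ and $H$ are
\begin{equation}\label{eq:dirichlet}
\begin{aligned}
\cE(f)&=\la f,(I-\bC_H)f\ra_\nu=\frac1{2r}\sum_{t,s}w_{ts}\,\mathbb E\big[(f_t(X_t)-f_s(X_s))^2\big],\\
\cE_H(u)&=\la u,(I-H)u\ra_\pi=\frac1{2r}\sum_{t,s}w_{ts}(u_t-u_s)^2 .
\end{aligned}
\end{equation}
Let $\mathbb U_t^0$ be the space of functions with $\mu_t$-mean zero, equipped with $\la\cdot,\cdot\ra_{\mu_t}$. We call $f$ \emph{centered} if $f_t\in\mathbb U_t^0$ for all $t$. If $f_t=u_t\bone+g_t$ with $g$ centered, then \eqref{eq:dirichlet} gives
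\begin{equation}\label{eq:two}
\cE(f)=\cE_H(u)+\cE(g).
\end{equation}
This is \cite[theorem~3.10]{BCKD} in terms of quadratic forms. The spatial eigenvalues $\lambda_1^\spat\ge\dots\ge\lambda_{MN-M}^\spat$ are the eigenvalues of $\bC_H$ on centered observables.

\begin{example}\label{ex:guiding}
Let $N=3$, $M\ge3$ and $0<\varepsilon\le1$. Let $\mu_1$ be uniform, and couple consecutive snapshots with weight one. Put $S_t=(1-\varepsilon)I+\varepsilon P_t$. For odd $t$, the matrix $P_t$ averages over $\{v_2,v_3\}$ and fixes the value at $v_1$. For even $t$, it averages over $\{v_1,v_3\}$ and fixes the value at $v_2$. The snapshots are undirected and all $\mu_t$ are uniform. On centered functions, $P_t$ is the orthogonal projection onto a unit vector $e_t$, a positive multiple of $(2,-1,-1)$ or of $(-1,2,-1)$, and $\la e_t,e_{t+1}\ra_{\mu_t}=-1/2$.
\end{example}

\subsection{Time windows and return walks}

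A coupling has a natural time scale, which we describe by a partition of $\{1,\dots,M\}$ into consecutive intervals $I_1,\dots,I_m$, called \emph{windows}. For a sequence $u$ with values in a Hilbert space, let
\[
\bar u_a=\frac1{|I_a|}\sum_{t\in I_a}u_t,\qquad
\var_a(u)=\frac1{|I_a|}\sum_{t\in I_a}\|u_t-\bar u_a\|^2,
\]
\[
\cF(u)=\sum_{a=1}^m\var_a(u)+\sum_{a=1}^{m-1}\|\bar u_{a+1}-\bar u_a\|^2 .
\]

\begin{definition}[Distortion]
The \emph{distortion} of the windows is the smallest $\Delta\ge1$ such that, for all $a$, all $t\in I_a$ and all $u\in\R^M$,
\begin{equation}\label{eq:distortion}
\Delta^{-1}\le m|I_a|\pi_t\le\Delta,\qquad \Delta^{-1}\cF(u)\le m\,\cE_H(u)\le\Delta\,\cF(u).
\end{equation}
\end{definition}

The distortion does not involve the network. It is finite for every coupling and every choice of windows, because both $\cF$ and $\cE_H$ vanish exactly on constant sequences. For the usual couplings it is bounded.

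\begin{lemma}\label{le:local}
Suppose that there are an integer $1\le\ell\le M-1$ and a number $A\ge1$ such that, after multiplying all weights by a common factor,
\[
w_{ts}\ge1\quad\text{for }1\le|t-s|\le\ell,\qquad w_{ts}\le A\min\{1,(\ell/|t-s|)^4\}\quad\text{for }t\ne s.
\]
Then there are windows of length $\asymp\ell$ with $\Delta\lesssim A$. For $\ell=1$ they are single snapshots. The hypothesis holds with an absolute constant $A$ for consecutive coupling, for uniform coupling within any fixed distance, and for $w_{ts}=e^{-\alpha|t-s|}$ and $w_{ts}=e^{-\alpha(t-s)^2}$ with any $\alpha>0$.
\end{lemma}

If the spatio-temporal random walk is recorded only while it is in $V\times I_a$, we obtain the \emph{return walk} of the window $I_a$. Its Dirichlet form is a Schur complement of $\cE$, and we take this as the definition.

\begin{definition}[Return eigenvalues and potentials]\label{def:potential}
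For $g=(g_t)_{t\in I_a}$ with $g_t\in\mathbb U_t^0$, let $\cE_a(g)$ be the minimum of $\cE(f)$ over all centered $f$ that agree with $g$ on $I_a$. Let $\gamma_1(a)\le\dots\le\gamma_{N-1}(a)$ be the $N-1$ smallest eigenvalues of $\cE_a$ with respect to the squared norm $\sum_{t\in I_a}\pi_t\|g_t\|_{\mu_t}^2$, and put $\gamma_0(a)=0$. For $0\le j\le N-1$, define
\[
p_j(t)=\gamma_j(a)\Big(\gamma_j(a)+\frac1m\Big)\quad(t\in I_a),\qquad \cL_j=I-H+\diag(p_j).
\]
\end{definition}

The matrix $-\cL_j$ generates a continuous-time walk between snapshots that jumps according to $H$ and is killed at rate $p_j$.

\begin{remark}
The potentials measure how many communities coexist at a given time. Suppose that $I_a=\{t\}$. The return walk is then a reversible walk on $V$ whose Laplacian has the eigenvalues $\gamma_j(a)$. By the higher-order Cheeger inequality \cite{LOT}, the smallest possible value of the largest conductance among $j+1$ disjoint nonempty sets lies between $\gamma_j(a)/2$ and $O((j+1)^2)\sqrt{\gamma_j(a)}$. So, for fixed $j$, the potential $p_j(t)$ is small precisely when the return walk has $j+1$ disjoint metastable sets.
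\end{remark}

\section{Decomposition of the spatio-temporal random walk}
\label{sec:decomposition}

We first reduce the spatial component to a chain with a matrix-valued potential. We then diagonalize an arbitrary chain of this kind and translate the result back to the network.

\subsection{Reduction to a chain}

Let $B_1,\dots,B_m$ be symmetric $n\times n$ matrices with $0\le B_a\le2I$. For $y_1,\dots,y_m\in\R^n$, consider
\begin{equation}\label{eq:chain}
\cB(y)=\sum_{a=1}^{m-1}|y_{a+1}-y_a|^2+\sum_{a=1}^m\la B_ay_a,y_a\ra .
\end{equation}
Define symmetric matrices $Q_a$ by $\la Q_az,z\ra=\min\{\cB(y):y_a=z\}$, and denote their eigenvalues by $q_1(a)\le\dots\le q_n(a)$. Testing with a sequence supported at $a$ shows that $0\le Q_a\le4I$.

\begin{lemma}\label{le:reduction}
Let the windows have distortion $\Delta$, and let $n=N-1$. There are isometries $J_t\colon\R^n\to\mathbb U_t^0$ and matrices $0\le B_a\le2I$ such that
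\begin{equation}\label{eq:reduction}
m\,\cE(f)\asymp_\Delta\sum_{a=1}^m\var_a(x)+\cB(\bar x)\qquad\text{whenever } f_t=J_tx_t .
\end{equation}
Moreover, $\gamma_j(a)\asymp_{\Delta^2}q_j(a)$ for all $a$ and $1\le j\le n$.
\end{lemma}

\subsection{Diagonalization of a chain}

It is convenient to pass to continuous time. Since linear interpolation minimizes $\int|y'|^2$, the value of \eqref{eq:chain} is the minimum of
\[
\widetilde\cB(y)=\int_1^m|y'(\tau)|^2\,d\tau+\sum_{a=1}^m\la B_ay(a),y(a)\ra
\]
over all $y\in H^1([1,m];\R^n)$ with $y(a)=y_a$. By a \emph{path} we mean a continuous, piecewise $C^1$ matrix-valued function on a compact interval.

\begin{definition}[Regular path]
A path $L$ of positive definite matrices is \emph{regular} if, wherever it is differentiable,
\begin{equation}\label{eq:regular}
\|L'\|\le1,\qquad \|\Pi(L\le\alpha)\,L'\,\Pi(L\ge\beta)\|\le3\sqrt{\alpha/\beta}\quad\text{for all }0<\alpha<\beta .
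\end{equation}
\end{definition}

The matrices $B_a$ may vary arbitrarily. The next lemma shows that the matrices $Q_a^{-1}$, which are the diagonal blocks of the Green function, nevertheless lie on a regular path after a rotation. For $n=1$, using the diagonal of the Green function as a local length scale is a classical idea, see Davies and Harrell \cite{DH} and Chernyavskaya and Shuster \cite{CS}.

\begin{lemma}\label{le:normal}
Let $m\ge2$ and let all $B_a$ be positive definite. There are a path $\Gamma$ of orthogonal matrices and a regular path $L$ on $[1,m]$ with $L^{-1}\le8I$ and $L(a)^{-1}=\Gamma(a)^\top Q_a\Gamma(a)$, such that for all $x\in H^1([1,m];\R^n)$,
\begin{equation}\label{eq:normal}
\widetilde\cB(\Gamma x)=\int_1^m\Big(\big|x'-\tfrac12L'L^{-1}x\big|^2+\tfrac14|L^{-1}x|^2\Big)d\tau+\frac12\sum_{a\in\{1,m\}}\la L(a)^{-1}x(a),x(a)\ra .
\end{equation}
\end{lemma}

An eigenbasis of $L$ may rotate arbitrarily fast when eigenvalues are close. The central step is to replace it by an approximate eigenbasis in which a vector belonging to the eigenvalue $\sigma$ moves at speed $O(1/\sigma)$. The bound must hold in operator norm, however many eigenvalues and scales there are.

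\begin{lemma}\label{le:frame}
Let $L$ be a regular path with eigenvalues $\sigma_1\ge\dots\ge\sigma_n$, and let $\Lambda=\diag(\sigma_1,\dots,\sigma_n)$. There is a path $O$ of orthogonal matrices such that, for all $z\in\R^n$,
\[
|L^{-1}Oz|\asymp|\Lambda^{-1}z|\quad\text{everywhere},\qquad |O'z|\lesssim|\Lambda^{-1}z|\quad\text{almost everywhere}.
\]
\end{lemma}

\begin{theorem}\label{thm:chain}
For all $n,m\ge1$ and all matrices $0\le B_a\le2I$, there are orthogonal matrices $U_1,\dots,U_m$ such that, whenever $y_a=U_az_a$ with $z_a=(z_a^1,\dots,z_a^n)$,
\begin{equation}\label{eq:chain_diag}
\cB(y)\asymp\sum_{j=1}^n\bigg[\sum_{a=1}^{m-1}(z_{a+1}^j-z_a^j)^2+\sum_{a=1}^m q_j(a)\Big(q_j(a)+\frac1m\Big)(z_a^j)^2\bigg].
\end{equation}
\end{theorem}

\begin{proof}
For $m=1$ we have $Q_1=B_1$, and it suffices to diagonalize this matrix. Let $m\ge2$. The matrices $Q_a$ depend continuously on $B_1,\dots,B_m$, because $\cB$ is positive definite on $\{y:y_a=0\}$. The orthogonal group is compact. Replacing $B_a$ by $(1-\varepsilon)B_a+\varepsilon I$ and letting $\varepsilon\to0$ along a subsequence, we may therefore assume that all $B_a$ are positive definite.

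Take $\Gamma$ and $L$ from lemma~\ref{le:normal} and $O$ from lemma~\ref{le:frame}. Put $U=\Gamma O$ and $q_j=1/\sigma_j$, which agrees with the previous notation at the integers. For $x=Oz$ we have
\[
x'-\tfrac12L'L^{-1}x=Oz'+e,\qquad |e|=\big|O'z-\tfrac12L'L^{-1}x\big|\lesssim|\Lambda^{-1}z|\asymp|L^{-1}x| .
\]
Hence the integrand in \eqref{eq:normal} is $\asymp|z'|^2+|\Lambda^{-1}z|^2$. Since the square root is operator monotone, $O^\top L^{-2}O\asymp\Lambda^{-2}$ implies $O^\top L^{-1}O\asymp\Lambda^{-1}$. Thus
\begin{equation}\label{eq:decoupled}
\widetilde\cB(Uz)\asymp\sum_{j=1}^n\bigg[\int_1^m\Big(\big((z^j)'\big)^2+(q_jz^j)^2\Big)d\tau+\frac12\sum_{a\in\{1,m\}}q_j(a)z^j(a)^2\bigg].
\end{equation}

We now treat one summand and omit the index $j$. By Weyl's inequality, $1/q$ is $1$-Lipschitz. Therefore $|q'|\le q^2$ and
\[
|(qz^2)'|\le(z')^2+2q^2z^2
\]
almost everywhere. Any two averages of $qz^2$ thus differ by at most twice the integral in \eqref{eq:decoupled}. At the cost of a factor three, we can replace the boundary term by $m^{-1}\sum_{a=1}^mq(a)z(a)^2$.

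Next, $q\le8$ gives $q(\tau)/q(\tilde\tau)\le1+q(\tau)|\tau-\tilde\tau|\le9$ for $|\tau-\tilde\tau|\le1$. For prescribed values $z_a$ and $z_{a+1}$ at the endpoints, it follows that
\[
\min\int_a^{a+1}\big((z')^2+q^2z^2\big)\,d\tau\asymp(z_{a+1}-z_a)^2+q(a)^2z_a^2+q(a+1)^2z_{a+1}^2 .
\]
Indeed, linear interpolation gives the upper bound. The lower bound follows from $(z_{a+1}-z_a)^2\le\int(z')^2$, from $\max z^2\le2\int z^2+2\int(z')^2$, and from $q\le8$. Minimizing both sides of \eqref{eq:decoupled} over all $z$ with given values at the integers proves \eqref{eq:chain_diag} with $U_a=U(a)$.
\end{proof}

\begin{remark}
Theorem~\ref{thm:chain} also applies to the unnormalized supra-Laplacian of \cite{FKK} with nearest-neighbor temporal edges of weight $\omega$. After division by $\omega$, its quadratic form is \eqref{eq:chain}, provided that the Laplacians of the snapshots have norm at most $2\omega$.
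\end{remark}

\subsection{Base observables and their modulations}

We can now state our main result.

\begin{theorem}[Complete decomposition]\label{thm:main}
There is an absolute constant $c\ge1$ with the following property. Consider any temporal network, any coupling, and windows of distortion $\Delta$, and put $\kappa=c\Delta^6$. Then for each $t$ there is a $\mu_t$-orthonormal basis $\varphi_t^0=\bone,\varphi_t^1,\dots,\varphi_t^{N-1}$ such that every space--time observable, written as $f_t=\sum_{j}u_t^j\varphi_t^j$, satisfies
\begin{equation}\label{eq:main}
\frac1\kappa\sum_{j=1}^{N-1}\la u^j,\cL_ju^j\ra_\pi\;\le\;\la f,(I-\bC_H)f\ra_\nu-\la u^0,\cL_0u^0\ra_\pi\;\le\;\kappa\sum_{j=1}^{N-1}\la u^j,\cL_ju^j\ra_\pi .
\end{equation}
Here $I-H=\cL_0\le\cL_1\le\dots\le\cL_{N-1}$ are the $\pi$-self-adjoint matrices of definition~\ref{def:potential}. For consecutive, banded, exponential and Gaussian couplings, with the windows of lemma~\ref{le:local}, $\kappa$ is bounded by an absolute constant.
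\end{theorem}

\begin{proof}
By \eqref{eq:two}, it suffices to treat centered $f$. Take $J_t$ and $B_a$ from lemma~\ref{le:reduction} and $U_a$ from theorem~\ref{thm:chain}. For $t\in I_a$ and $j\ge1$, let $\varphi_t^j$ be the image under $J_t$ of the $j$th column of $U_a$. Then $f_t=J_tx_t$ with $x_t=U_au_t$ and $u_t=(u_t^1,\dots,u_t^{N-1})$. In particular, $\var_a(x)=\sum_j\var_a(u^j)$ and $\bar x_a=U_a\bar u_a$.

Put $\tilde p_j(a)=q_j(a)(q_j(a)+1/m)\le20$. From \eqref{eq:reduction} and \eqref{eq:chain_diag} we obtain
\[
m\,\cE(f)\asymp_\Delta\sum_{j\ge1}\Big[\cF(u^j)+\sum_a\tilde p_j(a)(\bar u_a^j)^2\Big]
\asymp\sum_{j\ge1}\Big[\cF(u^j)+\sum_a\frac{\tilde p_j(a)}{|I_a|}\sum_{t\in I_a}(u_t^j)^2\Big].
\]
In the second step, the brackets differ by $\sum_a\tilde p_j(a)\var_a(u^j)\le20\,\cF(u^j)$. Applying \eqref{eq:distortion} gives
\[
\cE(f)\asymp_{\Delta^2}\sum_{j\ge1}\Big[\cE_H(u^j)+\sum_a\sum_{t\in I_a}\pi_t\,\tilde p_j(a)(u_t^j)^2\Big].
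\]
Finally, $\tilde p_j(a)\asymp_{\Delta^4}p_j(t)$ for $t\in I_a$ by lemma~\ref{le:reduction}. This proves \eqref{eq:main}. The ordering of the $\cL_j$ follows from that of the $\gamma_j$, and the last assertion follows from lemma~\ref{le:local}.
\end{proof}

We call $\varphi^j=(\varphi_t^j)_t$ the $j$th \emph{base observable} and $(u_t\varphi_t^j)_t$ its \emph{modulation} by $u\in\R^M$. The temporal eigenvectors are modulations of $\varphi^0$.

\paragraph{Continuation of example~\ref{ex:guiding}.}
The example rules out three natural simplifications of theorem~\ref{thm:main}.

First, \eqref{eq:main} cannot hold with $\kappa=1$, whatever the bases and potentials. It would force $\la\varphi_t^i,S_t\varphi_{t+1}^j\ra_{\mu_t}=0$ for $i\ne j$. Then $S_1^\top S_1$ and $S_2S_2^\top$ would both be diagonal in the basis at time $2$. These are the matrices $(1-\varepsilon)^2I+\varepsilon(2-\varepsilon)P_t$ for $t=1,2$, which do not commute.

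Second, the return eigenvalues cannot be replaced by the eigenvalues of $I-S_t$. Every snapshot is disconnected, so this would give $p_1=0$ and hence a nonzero centered $f$ with $\cE(f)=0$. For such an $f$, all the random variables $f_t(X_t)$ coincide. Both $S_1$ and $S_2^\top$ then preserve the norm of $f_2$, so $f_2$ is a multiple of both $e_1$ and $e_2$. It follows that $f_2=0$ and $f=0$, a contradiction.

Third, the ordered eigenvectors of $S_t$ cannot serve as base observables. An observable that is constant in time shows that $1-\lambda_1^\spat\le\varepsilon$. However, $|\la e_t,S_te_{t+1}\ra_{\mu_t}|=1/2$, so every modulation $f$ of $(e_t)_t$ has $\cE(f)\ge\frac12\|f\|_\nu^2$. The same lower bound holds for the other centered eigenvector. If \eqref{eq:main} held in these bases with any potentials, we would get $\cL_1,\cL_2\ge(2\kappa)^{-1}I$ and thus $\kappa^2\ge1/(2\varepsilon)$.

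\section{Consequences for community detection}
\label{sec:consequences}

\subsection{Spatial eigenpairs and model reduction}

Let $\theta_1\le\dots\le\theta_{MN-M}$ be the eigenvalues of $\cL_1,\dots,\cL_{N-1}$, listed together. Let $\eta_j$ be the smallest eigenvalue of $\cL_j$, so that $\eta_1\le\dots\le\eta_{N-1}$.

\begin{corollary}\label{cor:spectrum}
In the setting of theorem~\ref{thm:main}, the following statements hold.
\begin{itemize}
\item[i)] For every $1\le k\le MN-M$, we have $\kappa^{-1}\theta_k\le1-\lambda_k^\spat\le\kappa\,\theta_k$.
\item[ii)] Let $1\le d\le N-2$, and let $f$ be a spatial eigenvector with eigenvalue $\lambda$ and $\|f\|_\nu=1$. Then
\[
\eta_{d+1}\sum_{t=1}^M\pi_t\Big\|f_t-\sum_{j=1}^du_t^j\varphi_t^j\Big\|_{\mu_t}^2\le\kappa(1-\lambda).
\]
\item[iii)] Let $1\le d\le N-2$, and let $\widehat\lambda_k^\spat$ be the spatial eigenvalues of the Galerkin projection of $\bC_H$ onto the observables with $f_t\in\operatorname{span}\{\varphi_t^0,\dots,\varphi_t^d\}$. If $\kappa(1-\lambda_k^\spat)<\eta_{d+1}$, then $k\le Md$ and
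\[
1-\lambda_k^\spat\le1-\widehat\lambda_k^\spat\le\kappa^2(1-\lambda_k^\spat).
\]
\end{itemize}
\end{corollary}

\begin{proof}
We have $\|f\|_\nu^2=\sum_j\|u^j\|_\pi^2$, so i) follows from \eqref{eq:main} and the min-max principle. The left-hand side in ii) equals
\[
\eta_{d+1}\sum_{j>d}\|u^j\|_\pi^2\le\sum_{j>d}\la u^j,\cL_ju^j\ra_\pi\le\kappa\,\cE(f)=\kappa(1-\lambda).
\]
Under the hypothesis of iii), part i) gives $\theta_k<\eta_{d+1}$. Hence $\theta_1,\dots,\theta_k$ belong to $\cL_1,\dots,\cL_d$. The min-max principle on the Galerkin space gives $1-\lambda_k^\spat\le1-\widehat\lambda_k^\spat\le\kappa\theta_k$, and we apply i) again.
\end{proof}

Part ii) gives a precise form of the modulation effect observed in \cite{BCKD}, with base observables that may depend on time. All spatial eigenvectors with $1-\lambda\ll\eta_2/\kappa$, however many there are, are close to modulations of the single observable $\varphi^1$. Part iii) bounds the relative error of the reduced model uniformly in $k$. Dominant eigenvectors of the snapshots, which are used for the reduced model in \cite{BCKD}, can give an arbitrarily large relative error. In example~\ref{ex:guiding}, the spaces $\operatorname{span}\{\bone,e_t\}$ give $1-\widehat\lambda_1^\spat\ge1/2$, although $1-\lambda_1^\spat\le\varepsilon$.

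\subsection{Multi-view CCA without relaxation}

The mCCA problem behind $\bC_H$ is to maximize $\sum_{t<s}w_{ts}\corr(f_t(X_t),f_s(X_s))$, with unit variance at every snapshot. Its optimality conditions form a multiparameter eigenvalue problem, which is simplified in \cite{Trower,BCKD} by setting all multipliers equal. We keep the original constraints. To obtain several features, we require them to be uncorrelated within each view, as in classical multi-set CCA \cite{Kettenring}. This excludes repeated modulations of one observable.

Call $(f^1,\dots,f^d)$ \emph{admissible} if $f_t^1,\dots,f_t^d$ are orthonormal in $\mathbb U_t^0$ for every $t$. Maximizing the total correlation is the same as minimizing the \emph{correlation deficit}
\[
\mathcal D(f^1,\dots,f^d)=\frac2r\sum_{i=1}^d\sum_{t<s}w_{ts}\Big(1-\corr\big(f_t^i(X_t),f_s^i(X_s)\big)\Big)=\sum_{i=1}^d\cE(f^i).
\]

\begin{theorem}\label{thm:cca}
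Let $\bar p_j=\sum_t\pi_tp_j(t)$. For every $1\le d\le N-1$,
\[
\frac1\kappa\sum_{j=1}^d\bar p_j\;\le\;\min_{\text{admissible}}\mathcal D(f^1,\dots,f^d)\;\le\;\mathcal D(\varphi^1,\dots,\varphi^d)\;\le\;\kappa\sum_{j=1}^d\bar p_j .
\]
In particular, the first $d$ base observables are optimal up to the factor $\kappa^2$, for all $d$ simultaneously.
\end{theorem}

\begin{proof}
The base observables are admissible, and \eqref{eq:main} with the constant modulation gives $\cE(\varphi^j)\le\kappa\bar p_j$. For any admissible family, put $c_j(t)=\sum_{i=1}^d\la f_t^i,\varphi_t^j\ra_{\mu_t}^2$. Then $0\le c_j(t)\le1$ by Bessel's inequality, and $\sum_{j\ge1}c_j(t)=d$. We drop the nonnegative contribution of $I-H$ from \eqref{eq:main} and use that $p_j(t)$ is nondecreasing in $j$. This gives
\[
\kappa\,\mathcal D(f^1,\dots,f^d)\ge\sum_t\pi_t\sum_{j\ge1}p_j(t)c_j(t)\ge\sum_{j=1}^d\bar p_j.\qedhere
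\]
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

Up to a factor that does not depend on the network, the spatio-temporal random walk consists of $N$ copies of the walk between snapshots, killed at increasing rates. The temporal component of \cite{BCKD} is the copy with killing rate zero. Each further copy describes the modulations of one base observable. Taking these observables in order gives features that are orthogonal at each snapshot and nearly optimal for the original correlation problem.

We have not optimized the constant, and the value given by the proof is large. The estimates are therefore most informative in the metastable regime, where $1-\lambda$ is small. They control spectral subspaces and do not identify individual eigenvectors. It would be interesting to find the best constant for consecutive coupling. The cyclic coupling considered in \cite{BCKD} is covered by theorem~\ref{thm:main}, but lemma~\ref{le:local} does not bound its distortion uniformly in $M$. We do not know whether a decomposition with an absolute constant holds in that case.

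\appendix

\section{Proofs of lemmas~\ref{le:local}, \ref{le:reduction} and~\ref{le:normal}}
\label{app:lemmas}

\begin{proof}[Proof of lemma~\ref{le:local}]
Let $\ell_0=\max\{1,\lfloor\ell/4\rfloor\}$ and choose windows with lengths between $\ell_0$ and $2\ell_0-1$. Then $m\ge2$ and $m\asymp M/\ell$, and any two times in adjacent windows are at distance at most $\ell$. The hypothesis gives $\ell\le r_t\le3A\ell$. Consequently,
\[
m|I_a|\pi_t\asymp_A1,\qquad (A\ell^2)^{-1}\lesssim m/r\lesssim\ell^{-2}.
\]
The average of $(u_t-u_s)^2$ over $I_a\times I_b$ is
\[
g_{ab}=\var_a(u)+\var_b(u)+(\bar u_a-\bar u_b)^2 .
\]
Keeping only adjacent windows in \eqref{eq:dirichlet}, we get $m\,\cE_H(u)\gtrsim A^{-1}\sum_{a<m}g_{a,a+1}\ge A^{-1}\cF(u)$.

Conversely, $w_{ts}\lesssim A(1+|a-b|)^{-4}$ on $I_a\times I_b$. By the Cauchy--Schwarz inequality, $\sum_a(\bar u_{a+k}-\bar u_a)^2\le k^2\cF(u)$. Hence
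\[
m\,\cE_H(u)\lesssim A\sum_{a,b}\frac{g_{ab}}{(1+|a-b|)^4}\lesssim A\sum_{k\ge0}\frac{1+k^2}{(1+k)^4}\,\cF(u)\lesssim A\,\cF(u).
\]

Consecutive and banded couplings satisfy the hypothesis with $A=1$. For $w_{ts}=e^{-\alpha|t-s|^\beta}$ with $\beta\in\{1,2\}$, take $\ell=\min\{M-1,\lceil\alpha^{-1/\beta}\rceil\}$ and multiply the weights by $e^{\alpha\ell^\beta}$. They are then at least one up to distance $\ell$. If $\alpha\ge1$, then $\ell=1$ and the weight at distance $k$ is at most $e^{1-k}$. If $\alpha<1$, then $\alpha\ell^\beta\le4$, so all weights are at most $e^4$. In this case, a distance $k>\ell$ can occur only if $\alpha\ell^\beta\ge1$, and its weight is then at most $e^{4-k/\ell}$.
\end{proof}

\begin{proof}[Proof of lemma~\ref{le:reduction}]
The map $g\mapsto g(X_t)$ identifies $\mathbb U_t^0$ isometrically with an $n$-dimensional subspace of $L^2(\mathbb P)$. Write $\xi_t=f_t(X_t)$. Applying \eqref{eq:distortion} to each coordinate of $\xi$ in an orthonormal basis of $L^2(\mathbb P)$ gives $m\,\cE(f)\asymp_\Delta\cF(\xi)$.

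\emph{Step 1: one snapshot per window.} Let $t_a\in I_a$ be a median, so that at least half of the times in $I_a$ are $\le t_a$ and at least half are $\ge t_a$. For $\zeta_a\in\mathbb U_{t_a}^0$, put
\[
\mathcal G(\xi,\zeta)=\sum_a\frac1{|I_a|}\sum_{t\in I_a}\|\xi_t-\zeta_a\|^2+\sum_{a<m}\|\zeta_{a+1}-\zeta_a\|^2 .
\]
The $a$th term of the first sum equals $\var_a(\xi)+\|\bar\xi_a-\zeta_a\|^2$. By the triangle inequality, $\cF(\xi)\lesssim\mathcal G(\xi,\zeta)$ for every $\zeta$.

For the converse, let $\xi_a^-$ and $\xi_a^+$ be the averages of $\xi_t$ over the times in $I_a$ with $t\le t_a$ and $t\ge t_a$, respectively. Jensen's inequality gives $\|\xi_a^\pm-\bar\xi_a\|^2\le2\var_a(\xi)$. By the Markov property,
\[
\zeta_a=\mathbb E[\xi_a^+\mid X_1,\dots,X_{t_a}]
\]
belongs to $\mathbb U_{t_a}^0$. The same conditional expectation fixes $\xi_a^-$, so $\|\zeta_a-\xi_a^-\|\le\|\xi_a^+-\xi_a^-\|$. It follows that $\|\zeta_a-\bar\xi_a\|^2\le18\var_a(\xi)$, and therefore
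\begin{equation}\label{eq:spine}
\cF(\xi)\asymp\min_\zeta\mathcal G(\xi,\zeta).
\end{equation}

\emph{Step 2: alignment of the subspaces.} Let $J\colon\R^n\to L^2(\mathbb P)$ be an isometric embedding. By the polar decomposition, any $n$-dimensional subspace is the range of an isometric embedding $\tilde J$ for which $R=J^*\tilde J$ is symmetric and $0\le R\le I$. Then
\begin{equation}\label{eq:pair}
\begin{aligned}
\|Jy-\tilde Jx\|^2&=\la R(x-y),x-y\ra+\la(I-R)x,x\ra+\la(I-R)y,y\ra\\
&\asymp|x-y|^2+\la(I-R)y,y\ra,
\end{aligned}
\end{equation}
where we used the triangle inequality for the seminorm defined by $I-R$.

Choose $J_{t_1}$ arbitrarily. Align $J_{t_{a+1}}$ with $J_{t_a}$ in this way for $a=1,\dots,m-1$. Then align each remaining $J_t$, $t\in I_a$, with $J_{t_a}$. Put
\[
B_a=\frac1{|I_a|}\sum_{t\in I_a}(I-J_{t_a}^*J_t)+(I-J_{t_a}^*J_{t_{a+1}}),
\]
where the last term is omitted for $a=m$. Then $0\le B_a\le2I$. With $\xi_t=J_tx_t$ and $\zeta_a=J_{t_a}y_a$, estimate \eqref{eq:pair} yields
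\[
\mathcal G(\xi,\zeta)\asymp\sum_a\var_a(x)+\sum_a|\bar x_a-y_a|^2+\cB(y).
\]
The minimum of the right-hand side over $y$ is $\asymp\sum_a\var_a(x)+\cB(\bar x)$. For one direction, take $y=\bar x$. For the other, use $\cB(\bar x)\le2\cB(y)+12\sum_a|\bar x_a-y_a|^2$. Together with \eqref{eq:spine}, this proves \eqref{eq:reduction}.

\emph{Step 3: return eigenvalues.} Minimize \eqref{eq:reduction} over all $x_t$ with $t\notin I_a$. For $g_t=J_tx_t$, $t\in I_a$, this and \eqref{eq:distortion} give
\[
m\,\cE_a(g)\asymp_\Delta\var_a(x)+\la Q_a\bar x_a,\bar x_a\ra,\qquad
m\sum_{t\in I_a}\pi_t\|g_t\|_{\mu_t}^2\asymp_\Delta\var_a(x)+|\bar x_a|^2 .
\]
The generalized eigenvalues of the two right-hand sides are $q_1(a),\dots,q_n(a)$, together with the value $1$ repeated $n(|I_a|-1)$ times. For $j\le n$, the $j$th smallest of them lies between $\min\{q_j(a),1\}\ge q_j(a)/4$ and $q_j(a)$. The min-max principle gives $\gamma_j(a)\asymp_{\Delta^2}q_j(a)$.
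\end{proof}

\begin{proof}[Proof of lemma~\ref{le:normal}]
\emph{Step 1: Riccati factorization.} Define matrix functions $A_-$ and $A_+$ by $A_-'=-A_-^2$ and $A_+'=A_+^2$ between the integers, with the initial values $A_-(1-)=0$ and $A_+(m+)=0$ and the jumps
\[
A_-(a+)=A_-(a-)+B_a,\qquad A_+(a-)=A_+(a+)+B_a .
\]
On $(a,a+1)$ they are given by
\[
A_-(\tau)=\big(A_-(a+)^{-1}+(\tau-a)I\big)^{-1},\qquad A_+(\tau)=\big(A_+((a+1)-)^{-1}+(a+1-\tau)I\big)^{-1},
\]
so they are well defined and positive definite there. Put $Q=A_-+A_+$ and $D=A_--A_+$. The jumps cancel in $Q$, which is therefore a path of positive definite matrices on $[1,m]$. Moreover,
\begin{equation}\label{eq:riccati}
-Q\le D\le Q,\qquad Q'=A_+^2-A_-^2=-\tfrac12(DQ+QD).
\end{equation}

Between the integers we have
\[
|y'|^2=|y'-A_-y|^2+\la A_-y,y\ra'=|y'+A_+y|^2-\la A_+y,y\ra' .
\]
Fix an integer $a$. Integrating the first expression over $[1,a]$ and the second over $[a,m]$, and using the jump conditions, we find
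\[
\widetilde\cB(y)=\int_1^a|y'-A_-y|^2\,d\tau+\int_a^m|y'+A_+y|^2\,d\tau+\la Q(a)y(a),y(a)\ra .
\]
For any value of $y(a)$, both integrals can be made zero. Hence $Q(a)=Q_a$, and the explicit formulas give $Q(\tau)\le Q_a+Q_{a+1}\le8I$ on $(a,a+1)$. Averaging the identities for $a=1$ and $a=m$ yields
\begin{equation}\label{eq:factorized}
\widetilde\cB(y)=\int_1^m\Big(\big|y'-\tfrac12Dy\big|^2+\tfrac14|Qy|^2\Big)d\tau+\frac12\sum_{a\in\{1,m\}}\la Q_ay(a),y(a)\ra .
\end{equation}

\emph{Step 2: rotation.} The symmetric matrix
\[
Y=2\int_0^\infty e^{-sQ}De^{-sQ}\,ds
\]
solves $YQ+QY=2D$, and \eqref{eq:riccati} gives $-I\le Y\le I$. The matrix $\Omega=\frac14(QY-YQ)$ is antisymmetric, and $\frac12D=\frac12YQ+\Omega$. For $G=Q^{-1}$, it follows from \eqref{eq:riccati} that
\[
G'=\tfrac12(DG+GD)=Y+\Omega G-G\Omega .
\]
Let $\Gamma'=\Omega\Gamma$ with $\Gamma(1)=I$, and put $L=\Gamma^\top G\Gamma$. Then $\Gamma$ is orthogonal and $L'=\Gamma^\top Y\Gamma$, so $\|L'\|\le1$. For $y=\Gamma x$ we have
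\[
y'-\tfrac12Dy=\Gamma\big(x'-\tfrac12L'L^{-1}x\big),
\]
and \eqref{eq:factorized} becomes \eqref{eq:normal}.

It remains to check the second condition in \eqref{eq:regular}. By \eqref{eq:riccati}, the matrix $Z=G^{1/2}DG^{1/2}$ has norm at most one. Multiplying $YQ+QY=2D$ from the left by $G$ gives $Y=2G^{1/2}ZG^{-1/2}-GYG^{-1}$. Therefore
\[
\|\Pi(G\le\alpha)\,Y\,\Pi(G\ge\beta)\|\le2\sqrt{\alpha/\beta}+\alpha/\beta\le3\sqrt{\alpha/\beta},
\]
and conjugation by $\Gamma$ completes the proof.
\end{proof}

\section{Construction of a slowly rotating basis}
\label{app:frame}

We use three standard tools.
\begin{itemize}
\item[(a)] Let $A$ and $B$ be positive definite, let $0<\alpha<\beta$, and suppose that $X=\Pi(A\le\alpha)\,X\,\Pi(B\ge\beta)$. Then $\|X\|\le\|XB-AX\|/(\beta-\alpha)$, because $\beta\|X\|\le\|XB\|$ and $\|AX\|\le\alpha\|X\|$. This is the estimate behind the Davis--Kahan theorem \cite{DK}.
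\item[(b)] Let $\chi\in C_c^\infty(\R)$, let $\rho>0$, and let $L$ be a path of symmetric matrices. Then $\chi(L/\rho)$ is a path and $\|\chi(L/\rho)'\|\le c_\chi\|L'\|/\rho$, where $c_\chi$ depends only on $\chi$. This follows from Fourier inversion and the bound $\|(e^{isL})'\|\le|s|\,\|L'\|$.
\item[(c)] Let $E$ be a path of orthogonal projections and let $W'=(E'E-EE')W$. If the columns of $W$ form an orthonormal basis of $\ran E$ initially, then they do so at all times. This is Kato's parallel transport \cite{Kato}.
\end{itemize}

Throughout this appendix, $L$ is a regular path and $\delta=1/200$. We first separate the eigenvalues above a single scale $\rho$ from those below it. No spectral gap at $\rho$ is needed.

\begin{lemma}\label{le:cut}
Let $\tau_1-\tau_0=\delta\rho$, and let $d$ be the number of eigenvalues of $L(\tau_0)$ that are at least $\rho$. For $i=0,1$, let $P_i$ be the orthogonal projection onto the span of $d$ orthonormal eigenvectors of $L(\tau_i)$ belonging to $\sigma_1(\tau_i),\dots,\sigma_d(\tau_i)$. There is a path $P$ of orthogonal projections of rank $d$ on $[\tau_0,\tau_1]$ such that $P(\tau_i)=P_i$ and
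\begin{equation}\label{eq:sandwich}
\Pi(L\ge4\rho)\le P\le\Pi(L>\rho/4),\qquad\|P'\|\lesssim1/\rho .
\end{equation}
\end{lemma}

\begin{proof}
The matrix $L$ varies by at most $\delta\rho$ on the interval. Hence, throughout the interval,
\begin{equation}\label{eq:weyl}
\sigma_j\ge(1-\delta)\rho\quad\text{for }j\le d,\qquad\sigma_j\le(1+\delta)\rho\quad\text{for }j>d .
\end{equation}
Put $\Pi_-=\Pi(L(\tau)\le\rho/2)$ and $\Pi_+=\Pi(L(\tau)\ge2\rho)$. Applying (a) to $\Pi_-P_i$ and to $(I-P_i)\Pi_+$, with the matrices $L(\tau)$ and $L(\tau_i)$, gives
\[
\|P_i\Pi_-\|\le3\delta,\qquad\|(I-P_i)\Pi_+\|\le3\delta .
\]

We first join $P_0$ to $P_1$ without regard to $L$. The range of $P_1$ arises from that of $P_0$ by rotations through the principal angles $\vartheta\in[0,\pi/2]$ in mutually orthogonal planes. Let $\tilde P(\tau)$ be the projection obtained by rotating through $s\vartheta$ instead, where $s=(\tau-\tau_0)/(\delta\rho)$. Then $\|\tilde P'\|\lesssim1/\rho$. The matrix $(\tilde P-P_0)^2$ equals $\sin^2(s\vartheta)I$ on each of these planes and vanishes on the orthogonal complement of their sum. Thus $|(\tilde P-P_0)z|\le|(P_1-P_0)z|$ for all $z$, which implies
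\begin{equation}\label{eq:approx}
\|\tilde P\,\Pi_-\|\le9\delta,\qquad\|(I-\tilde P)\Pi_+\|\le9\delta .
\end{equation}

We now correct $\tilde P$. Fix smooth functions $\chi_\pm\colon\R\to[0,1]$ such that $\chi_-$ and $1-\chi_+$ have compact support, with
\[
\chi_-=1\text{ on }[0,\tfrac14],\quad\chi_-=0\text{ on }[\tfrac12,\infty),\qquad\chi_+=0\text{ on }[0,2],\quad\chi_+=1\text{ on }[4,\infty).
\]
Put $\Theta_\pm=\chi_\pm(L/\rho)$ and
\[
X=(I-\Theta_-)\Big[I-(I-\Theta_+)(I-\tilde P)(I-\Theta_+)\Big](I-\Theta_-).
\]
For an orthogonal projection $E$ and $0\le\Theta\le I$, we have $\|(I-\Theta)E(I-\Theta)-E\|\le2\|E\Theta\|$. Using this twice, together with $\Theta_\pm=\Pi_\pm\Theta_\pm$ and \eqref{eq:approx}, we obtain $\|X-\tilde P\|\le36\delta<1/4$. So the symmetric matrix $X$ has $d$ eigenvalues within $1/4$ of one, and all others lie within $1/4$ of zero.

Let $P=\Pi(X>1/2)$. Differentiating the resolvent integral for $P$ over the circle of radius $1/2$ around one gives $\|P'\|\le8\|X'\|$, and $\|X'\|\lesssim1/\rho$ by (b). The matrix $X$ vanishes on $\ran\Pi(L\le\rho/4)$ and is the identity on $\ran\Pi(L\ge4\rho)$. This proves \eqref{eq:sandwich}. Finally, at $\tau_i$ we have $\tilde P=P_i$, and \eqref{eq:weyl} gives $P_i\Theta_-=0=(I-P_i)\Theta_+$. Hence $X=P_i$ and $P=P_i$ there.
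\end{proof}

\begin{proof}[Proof of lemma~\ref{le:frame}]
\emph{Step 1: nested projections.} Let $\rho_k=16^k$. Choose integers $k_0<K$ such that $\rho_{k_0}\le\min\sigma_n$, $\rho_K>\max\sigma_1$, and $\delta\rho_K$ exceeds the length of the domain of $L$. Extend $L$ to the right by its final value, so that its domain has length $\delta\rho_K$. The extension is regular. For $k_0\le k\le K$, divide the domain into closed \emph{cells} of generation $k$, each of length $\delta\rho_k$. Each cell $C$ of generation $k<K$ lies in a unique cell $\widehat C$ of generation $k+1$.

At each of the finitely many endpoints of cells, fix an ordered orthonormal eigenbasis of $L$. On a cell $C$ of generation $k$, apply lemma~\ref{le:cut} with $\rho=\rho_k$, using these eigenbases at the endpoints. We obtain a path $P_C$ of projections of some rank $d(C)$. We have $P_C=0$ in generation $K$ and $P_C=I$ in generation $k_0$.

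For each $\tau$, the projections $P_C(\tau)$ with $\tau\in C$ are totally ordered. For different generations, this follows from \eqref{eq:sandwich} and $\rho_{k+1}/4=4\rho_k$. If two cells of the same generation meet at $\tau$, both ranges are spanned by initial segments of the fixed eigenbasis. At each endpoint $\tau$ we can therefore choose an orthonormal basis $o_1(\tau),\dots,o_n(\tau)$ whose first $d(C)$ vectors span $\ran P_C(\tau)$ for every cell $C$ containing $\tau$.

\emph{Step 2: the basis.} Let $C=[\tau_0,\tau_1]$ have generation $k<K$. Then $E_C=P_C-P_{\widehat C}$ is a path of orthogonal projections with $\|E_C'\|\lesssim1/\rho_k$. At both endpoints, its range is spanned by the vectors $o_j$ with $d(\widehat C)<j\le d(C)$. If this range is nonzero, transport these vectors from $\tau_0$ by (c), obtaining a path $W$.

The prescribed vectors at $\tau_1$ are the columns of $W(\tau_1)R$ for an orthogonal matrix $R$. After changing the sign of one column of $R$ if necessary, we have $R=e^Z$ with $Z$ antisymmetric and $\|Z\|\le\pi$. Put
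\[
W_C(\tau)=W(\tau)\exp\Big(\frac{\tau-\tau_0}{\delta\rho_k}Z\Big).
\]
The columns of $W_C$ form an orthonormal basis of $\ran E_C$. They agree with the prescribed vectors up to sign at both endpoints, and
\begin{equation}\label{eq:speed}
\|W_C'\|\lesssim1/\rho_k .
\end{equation}

On a cell of generation $k_0$, let $O$ be the matrix whose columns $d(\widehat C)+1,\dots,d(C)$ are those of $W_C$, where $C$ runs through the cells of generation less than $K$ that contain it. This matrix is orthogonal. Suppose that two cells of generation $k_0$ meet at $\tau$, and let $C$ be the smallest cell containing both. The first $d(C)$ columns of $O$ are continuous at $\tau$. On either side, every other column comes from a cell with endpoint $\tau$, so the $j$th column equals $\pm o_j(\tau)$ there. Changing the signs of columns cell by cell, from left to right, makes $O$ continuous. This does not affect the estimates below.

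\emph{Step 3: approximate diagonalization.} Fix a cell of generation $k_0$. For $k_0\le k<K$, write $E_k$ and $W_k$ for the paths belonging to the cell of generation $k$ that contains it. The projections $E_k=W_kW_k^\top$ are mutually orthogonal and sum to $I$. By \eqref{eq:sandwich},
\begin{equation}\label{eq:band}
E_k\le\Pi(\rho_k/4<L<64\rho_k).
\end{equation}
Put $\widehat L=\sum_k\rho_kE_k$. If the $j$th column of $O$ belongs to $W_k$, then $(1-\delta)\rho_k\le\sigma_j\le(1+\delta)\rho_{k+1}$ by \eqref{eq:weyl}. Hence
\begin{equation}\label{eq:hat}
|\widehat L^{-1}Oz|\asymp|\Lambda^{-1}z| .
\end{equation}
The spectral intervals in \eqref{eq:band} for $i$ and $k$ are disjoint when $|i-k|\ge2$. Thus $L^{-1}\widehat L$ and $\widehat L^{-1}L$ are block tridiagonal with respect to the $E_k$. Their blocks have norm at most $4$ and $64$, respectively, so both matrices have norm $\lesssim1$. It follows that $|L^{-1}x|\asymp|\widehat L^{-1}x|$. With \eqref{eq:hat}, this proves the first assertion.

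\emph{Step 4: speed of rotation.} Let $\Omega=O'O^\top$. This matrix is antisymmetric, and $\Omega W_k=W_k'$. We claim that
\begin{equation}\label{eq:blocks}
\rho_k\|E_i\Omega E_k\|\lesssim4^{-|i-k|}\qquad\text{for all }i,k .
\end{equation}
By \eqref{eq:speed} and antisymmetry, $\|E_i\Omega E_k\|\lesssim\min\{1/\rho_i,1/\rho_k\}$. This proves \eqref{eq:blocks} for $i\ge k-2$.

Let $i\le k-3$, and put $\alpha=64\rho_i$ and $\beta=\rho_k/4$, so that $\alpha\le\beta/16$. Choose $\chi$ with $1-\chi\in C_c^\infty(\R)$, $\chi=0$ on $[0,\alpha]$ and $\chi=1$ on $[\beta,\infty)$, and let $\Theta=\chi(L)$. By \eqref{eq:band}, we have $E_i\Theta=0$ and $\Theta W_k=W_k$ throughout the cell. Differentiating the second identity and multiplying by $E_i$ gives $E_iW_k'=E_i\Theta'W_k$. Therefore
\[
\|E_i\Omega E_k\|\le\|X\|,\qquad\text{where }X=\Pi(L\le\alpha)\,\Theta'\,\Pi(L\ge\beta).
\]
Differentiating $\Theta L=L\Theta$ gives $\Theta'L-L\Theta'=L'\Theta-\Theta L'$, and hence
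\[
XL-LX=\Pi(L\le\alpha)\,L'\,\Pi(L\ge\beta).
\]
By (a) and \eqref{eq:regular},
\[
\|X\|\le\frac{3\sqrt{\alpha/\beta}}{\beta-\alpha}\lesssim\frac{4^{-(k-i)}}{\rho_k}.
\]
This proves \eqref{eq:blocks}.

The left-hand sides of \eqref{eq:blocks} are the norms of the blocks of $\Omega\widehat L$. Summing over the block diagonals gives $\|\Omega\widehat L\|\lesssim1$. With \eqref{eq:hat}, we conclude that
\[
|O'z|=|\Omega Oz|\lesssim|\widehat L^{-1}Oz|\asymp|\Lambda^{-1}z|.\qedhere
\]
\end{proof}

\end{document}
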